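# What Must Be Realizable for Off-Policy Evaluation? A Primal–Dual Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free off-policy evaluation is built on two functions: the value function and the distribution correction ratio, which are the primal and dual solutions of one linear program. We ask whether any other function could take their place. We study discounted problems on finite but arbitrarily large spaces, with independent transitions and unknown stochastic rewards. Apart from coverage, the learner is told only that a prescribed function of the state belongs to a given class. The prescription is arbitrary, provided that it is unchanged when states are renamed or duplicated.

Under uniform one-step coverage, we characterize exactly the prescriptions that permit evaluation with a sample size independent of the number of states. We then prove a uniqueness theorem. If such a prescription is real-valued and continuous in the problem, it is a monotone transform of the value function on every problem, or a monotone transform of the ratio on every problem. If coverage is weakened to a bounded ratio, only the second alternative remains. Conversely, a class containing a strictly monotone transform of the ratio suffices, even when the transform is unknown. These results decide which solutions of the singly regularized Lagrangians of Yang et al. (2020) support evaluation on their own.

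## 1 Introduction

Off-policy evaluation (OPE) is the task of estimating the long-run reward of a target policy from transitions collected in some other way. In a large state space, almost no state is observed twice, and the task requires prior knowledge. The most basic form of such knowledge is *realizability*: the learner holds a function class that contains some particular function associated with the problem.

Which function should that be? Two candidates dominate the literature: the value function $Q$, and the ratio $\zeta$ between the target policy's visitation distribution and the data distribution. Yang et al. (2020) present them as the primal and dual solutions of a linear program, and derive the DICE estimators by regularizing its Lagrangian. They favor the dual, which stays unbiased under more regularizers and performs better in their experiments. Their analysis also produces further candidates, since regularization turns one of the solutions into a new function involving both $Q$ and $\zeta$.

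So far, candidates have been examined one at a time. Realizability of $Q$ suffices under a strong coverage condition (Xie and Jiang, 2021; Zhang and Jiang, 2021), but fails when the ratio is merely bounded (Foster et al., 2022; Jia et al., 2024). Realizability of $\zeta$ suffices (van der Laan and Kallus, 2026). These results leave open whether the two functions are special, or are just the first that were tried.

We show that they are special. Call a *representation* any rule that labels the states of each problem and is invariant under renaming and duplicating states. Call it *sufficient* if its realizability permits evaluation to any accuracy from a number of independent transitions that does not depend on the number of states. For finite discounted problems with unknown stochastic rewards, we prove the following.

- **A characterization (Theorem 1).** Under uniform coverage, a representation is sufficient if and only if it has a *primal–dual cut* on every problem. Roughly, two states with the same label must agree in $Q$ or in $\zeta$, and pairs of the first kind must not influence pairs of the second kind. For an insufficient representation, we determine the unavoidable error within a factor of four.
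- **Uniqueness (Theorem 2).** A sufficient representation that is real-valued and continuous is always a monotone transform of $Q$, or always one of $\zeta$. With only a bounded ratio, it must be a transform of $\zeta$.
- **A converse (Theorem 3).** With a bounded ratio, it is enough that some member of the class ranks the states as $\zeta$ does.

The impossibility results apply to every estimator, and already to classes with two members. They give a statistical reason for preferring the dual that is independent of any optimization method. They concern realizability alone, and do not restrict methods that assume more about the class, such as Bellman completeness.

## 2 Background

A Markov decision process and a target policy induce a Markov reward process on the set $X$ of state-action pairs. We work with this process and call the elements of $X$ states. Every Markov reward process arises in this way, from a decision process with one action. The discount factor $\gamma\in(0,1)$ is fixed throughout.

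### 2.1 Policy Evaluation

An *instance* $M=(X,\mu,\nu,P)$ consists of a finite set $X$, an initial distribution $\mu$, a data distribution $\nu$, and a kernel $P(r,x'\mid x)$ on $\{0,1\}\times X$. All these probabilities are strictly positive, so none of our lower bounds relies on missing support. Write $P(x,x')$ for the transition matrix and $\bar r(x)$ for the mean reward. Distributions are row vectors and functions are column vectors. Define

$$
Q=(I-\gamma P)^{-1}\bar r,\qquad d=(1-\gamma)\mu(I-\gamma P)^{-1},\qquad \zeta=d/\nu .
$$

The policy value is

$$
\rho(M)=(1-\gamma)\mu Q=\mathbb E_\nu[\zeta\bar r].
$$

The learner observes $n$ independent tuples $(x_0,x,r,x')$. In each, $x_0\sim\mu$ and, independently, $x\sim\nu$ and $(r,x')\sim P(\cdot\mid x)$. None of $\mu,\nu,P$ is known.

### 2.2 Coverage and the Regularized Lagrangian

Fix $C>1$. We consider two coverage conditions.

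**Assumption 1 (Bounded ratio).** $\zeta(x)<C$ for all $x$. The set of such instances is $\mathcal B_C$.

**Assumption 2 (Uniform coverage).** $\mu(x')<C\nu(x')$ and $P(x,x')<C\nu(x')$ for all $x,x'$. The set of such instances is $\mathcal U_C$.

The first is the condition used by Yang et al. (2020). The second is the evaluation version of the condition of Xie and Jiang (2021). We have $\mathcal U_C\subset\mathcal B_C$, and both sets are open for each $X$. Below, $\mathcal C$ denotes either one.

Without its redundant constraints, the regularized Lagrangian of Yang et al. (2020) is

$$
\begin{aligned}
\mathcal L(w,q)={}&(1-\gamma)\mathbb E[q(x_0)]+\mathbb E\big[w(x)\,(\alpha_R r+\gamma q(x')-q(x))\big]\\
&+\alpha_Q\mathbb E[f_1(q(x))]-\alpha_\zeta\mathbb E[f_2(w(x))].
\end{aligned}\tag{1}
$$

It is maximized over $w$ and minimized over $q$. Its saddle point $(\zeta^*,Q^*)$ equals $(\zeta,Q)$ when $\alpha_R=1$ and $\alpha_Q=\alpha_\zeta=0$.

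## 3 A Classification of Realizability Assumptions

We first define the space of assumptions. We then characterize the sufficient ones, specialize to a single real-valued function, and apply the results to the saddle points of (1).

### 3.1 Representations and Sufficiency

Let $\tau:\tilde X\to X$ be a surjection, and let $a:\tilde X\to(0,1]$ sum to one on each fiber of $\tau$. The corresponding *split* $\tilde M$ of $M$ is

$$
\tilde\mu(z)=a(z)\mu(\tau z),\qquad \tilde\nu(z)=a(z)\nu(\tau z),\qquad \tilde P(r,z'\mid z)=a(z')P(r,\tau z'\mid\tau z).
$$

A split appends irrelevant noise to the state. Renaming is the case in which $\tau$ is a bijection. Splitting preserves $\rho$ and both coverage conditions, and replaces $Q,\zeta$ by $Q\circ\tau,\zeta\circ\tau$.

**Definition 1.** A *representation* on $\mathcal C$ assigns to each $M\in\mathcal C$ a function $\Phi_M$ on its states, with values in an arbitrary set, such that $\Phi_{\tilde M}=\Phi_M\circ\tau$ for every split. A real-valued representation is *continuous* if, for each $X$ and $x$, the number $\Phi_M(x)$ is continuous in $(\mu,\nu,P)$.

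Examples include $Q$, $\zeta$, the pair $(Q,\zeta)$, the return distribution, and the saddle points listed in Section 3.4.

**Definition 2.** An accuracy $\varepsilon$ is *achievable* for $\Phi$ if for all $k,N$ there is an $n$ with the following property. Let $X$ be any finite set, and let $\mathcal F$ be any class of at most $N$ functions on $X$, each taking at most $k$ values. Then some estimator using $n$ samples has error at most $\varepsilon$ with probability at least $2/3$, on every $M\in\mathcal C$ on $X$ with $\Phi_M\in\mathcal F$.

The *error floor* $\varepsilon^*(\Phi,\mathcal C)$ is the infimum of the achievable accuracies. The representation is *sufficient* on $\mathcal C$ if its error floor is zero.

This is a weak requirement. The sample size may depend arbitrarily on $k,N,C,\gamma$ and $\varepsilon$, and computation is unrestricted.

### 3.2 Primal–Dual Cuts

For a partition $G$ of the states, the *aggregated instance* $M/G$ has the cells as its states. Its initial and data distributions are obtained by summing, and its kernel is

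$$
P(r,B'\mid B)=\frac1{\nu(B)}\sum_{x\in B}\nu(x)P(r,B'\mid x).
$$

A sample from $M/G$ is a sample from $M$ with each state replaced by its cell. Aggregation preserves $\mathcal U_C$, although it need not preserve $\mathcal B_C$.

A *$\Phi$-quotient* of $M$ is an instance $\tilde M/G$, where $\tilde M$ is a split of $M$ and $\Phi_{\tilde M}$ is constant on the cells of $G$. Put

$$
\omega(\Phi,\mathcal C)=\sup\big\{|\rho(M')-\rho(M)|:\ M,M'\in\mathcal C,\ M'\text{ is a }\Phi\text{-quotient of }M\big\}.
$$

Two distinct states form a *tied pair* if $\Phi_M$ gives them the same label. Let $E$ be the set of tied pairs, each with a fixed orientation. For $e=(x,y)$ write $\Delta_eh=h(x)-h(y)$. The *influence* of $e$ on $e'=(u,v)$ is

$$
A_{ee'}=Z(x,u)-Z(y,u)-Z(x,v)+Z(y,v),\qquad Z(x,u)=\frac1{\nu(u)}\sum_{j\ge1}\gamma^jP^j(x,u).
$$

It is nonzero when moving visitation mass from $y$ to $x$ affects the subsequent ratios at $u$ and $v$ differently.

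**Definition 3.** A *primal–dual cut* of $\Phi_M$ is a partition $E=E_P\sqcup E_D$, with either part possibly empty, such that

1. $\Delta_eQ=0$ for $e\in E_P$;
2. $\Delta_e\zeta=0$ for $e\in E_D$;
3. $A_{ee'}=0$ for $e\in E_P$ and $e'\in E_D$.

**Theorem 1 (Characterization).** *Let $\Phi$ be any representation on $\mathcal C\in\{\mathcal U_C,\mathcal B_C\}$, and write $\omega=\omega(\Phi,\mathcal C)$.*

*(a) The error floor is at least $\omega/2$. For each $\varepsilon<\omega/2$, there are classes of two functions on arbitrarily large sets $X$ for which accuracy $\varepsilon$ requires $\Omega(\sqrt{|X|})$ samples. The implied constant is independent of $X$.*

*(b) If $\mathcal C=\mathcal U_C$, accuracy $2\omega+\varepsilon$ is achievable for each $\varepsilon\in(0,1)$, with*

$$
n=O\!\left(\frac{C^2(k^4+\log N)}{(1-\gamma)^2\varepsilon^2}\right).
$$

*(c) $\omega=0$ if and only if $\Phi_M$ has a primal–dual cut for every $M\in\mathcal C$.*

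*Thus cuts are necessary for sufficiency under either coverage condition, and are necessary and sufficient under uniform coverage.*

The proof is in Appendix B. It rests on an exact formula for the effect of aggregation. For $t\in\mathbb R_{\ge0}^E$, let $K_t$ be the matrix with unit row sums whose off-diagonal entries are $K_t(x,y)=t_{\{x,y\}}/\nu(x)$ on tied pairs and zero elsewhere. When $K_t$ is stochastic, define

$$
\rho_t=(1-\gamma)\,\mu K_t(I-\gamma PK_t)^{-1}\bar r .
$$

**Lemma 1.** *Every $\Phi$-quotient $\tilde M/G$ has value $\rho_t$, where $K_t$ is stochastic and*

$$
t_{\{x,y\}}=\sum_{B\in G}\frac{\tilde\nu(B\cap\tau^{-1}x)\,\tilde\nu(B\cap\tau^{-1}y)}{\tilde\nu(B)}.\tag{2}
$$

*Moreover, whenever $K_t$ is stochastic, there is a vector $v\in\mathbb R^E$ such that, with $T=\operatorname{diag}(t)$,*

$$
(I+AT)v=\Delta Q,\qquad \rho_t-\rho(M)=-(\Delta\zeta)^\top Tv.\tag{3}
$$

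*Proof.* Define stochastic matrices

$$
U(x,B)=\frac{\tilde\nu(B\cap\tau^{-1}x)}{\nu(x)},\qquad V(B,y)=\frac{\tilde\nu(B\cap\tau^{-1}y)}{\tilde\nu(B)}.
$$

The quotient has initial distribution $\mu U$, data distribution $\nu U$, transition matrix $VPU$, and mean reward $V\bar r$. Since $UV=K_t$, summing its discounted rewards gives $\rho_t$.

Let $W=(I-\gamma PK_t)^{-1}\bar r$ and $v=\Delta W$. Then

$$
(K_t-I)W=-\sum_{e=(x,y)}t_ev_e\left(\frac{\mathbf 1_x}{\nu(x)}-\frac{\mathbf 1_y}{\nu(y)}\right)
$$

and

$$
W=Q+\gamma(I-\gamma P)^{-1}P(K_t-I)W.
$$

Applying $\Delta$ to the second identity gives $v=\Delta Q-ATv$. The same identity gives

$$
\rho_t=(1-\gamma)\mu\big[W+(K_t-I)W\big]=\rho(M)+d\,(K_t-I)W,
$$

and the last term is $-(\Delta\zeta)^\top Tv$. ∎

To first order, merging a tied pair changes the value by $-t_e\,\Delta_e\zeta\,\Delta_eQ$. This is where the primal and the dual enter, although neither appears in Definitions 1 and 2.

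**Corollary 1.** *Let $\Phi$ be any representation on $\mathcal C$.*

*(a) If $\Phi$ is sufficient, then on each level set of each $\Phi_M$, either $Q$ or $\zeta$ is constant.*

*(b) Suppose $\Phi$ does not depend on the rewards. It is sufficient if and only if $\zeta$ is a function of $\Phi_M$ on every instance.*

*(c) Suppose $\Phi$ does not depend on $\nu$, and $\mathcal C=\mathcal U_C$. It is sufficient if and only if $Q$ is a function of $\Phi_M$ on every instance.*

*Proof.* By Theorem 1, sufficiency implies

$$
\Delta_eQ\cdot\Delta_e\zeta=0\quad\text{for every tied pair }e.\tag{4}
$$

(a) Suppose $x,y$ lie in one level set and have different ratios. Then $Q(x)=Q(y)$. Any other state of that set differs in ratio from $x$ or from $y$, so it has the same value too.

(b) Adding $\eta(I-\gamma P)\mathbf 1_x$ to the mean rewards, with transitions fixed, adds $\eta\mathbf 1_x$ to $Q$. A tie with unequal ratios could therefore be perturbed to violate (4). The converse is the last statement of Theorem 3 below.

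(c) A tie with unequal values could be made to violate (4) by perturbing $\nu$. Conversely, $E_P=E$ is a cut. ∎

**Remark (Mixing the primal and the dual).** Mixed cuts exist. Suppose $P=(1-\eta)P_0+\eta\mathbf 1\mu$, where $P_0$ never returns from a set of late states to the remaining, early states. If $x,y$ are late, then $P^j(x,\cdot)-P^j(y,\cdot)$ vanishes on the early states. Hence ties of $\zeta$ among early states and ties of $Q$ among late states form a cut.

Condition 3 cannot be dropped, however. Take four states with $\nu$ uniform, $\mu=(\frac14+\eta,\frac14-\eta,\frac14,\frac14)$, and

$$
P=\mathbf 1\mu+\eta\,(1/\mu_1,-1/\mu_2,0,0)^\top(0,0,1,-1),
$$

for small $\eta>0$. Then $d=\mu$. Choose rewards with $Q(1)=Q(2)$ and $Q(3)\ne Q(4)$. The ties $(1,2)$ and $(3,4)$ satisfy (4). But the first must be primal, the second must be dual, and the first influences the second.

### 3.3 Uniqueness of the Primal and Dual Solutions

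Theorem 1 lets a representation choose between $Q$ and $\zeta$ separately on different level sets and different instances. A single continuous function has no such freedom.

**Theorem 2 (Uniqueness).** *Let $\Phi$ be a continuous real-valued representation that is sufficient on $\mathcal C\in\{\mathcal U_C,\mathcal B_C\}$. There are a sign $s$ and a choice $\Psi\in\{Q,\zeta\}$, both independent of the instance, such that*

$$
s\,\Phi_M=g_M\circ\Psi\qquad\text{for every }M\in\mathcal C,
$$

*with $g_M$ nondecreasing. The function $g_M$ is strictly increasing on the range of $\Psi$ whenever the other member of $\{Q,\zeta\}$ has no repeated values. If $\mathcal C=\mathcal B_C$, then $\Psi=\zeta$.*

Appendix C gives the proof. For two states $x,y$, the signs of $Q(x)-Q(y)$ and $\zeta(x)-\zeta(y)$ define four regions of instances. By (4), the difference $\Phi_M(x)-\Phi_M(y)$ never vanishes in these regions. We connect every instance in a region to one canonical instance, which shows that the sign of this difference is constant on the region. Exchanging $x$ and $y$ reverses all three signs. Finally, the only odd sign-valued functions of two signs $(a,b)$ are $\pm a$ and $\pm b$.

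**Remark (Approximate sufficiency).** The conclusion is stable under uniform coverage. Let $\kappa=\frac12\min(C-1,1)$, and define the *margin* of a pair by

$$
\operatorname{mar}(x,y)=\min(\nu(x),\nu(y))\;|Q(x)-Q(y)|\;|\zeta(x)-\zeta(y)|.
$$

Let $\Phi$ be any continuous real-valued representation on $\mathcal U_C$, with error floor $\varepsilon^*$. Appendix C shows that there are $s$ and $\Psi$ such that, on every instance, $s\Phi_M$ and $\Psi$ give the same strict order to every pair with

$$
\operatorname{mar}(x,y)>\frac{24\,C\,\varepsilon^*}{\kappa(1-\gamma)^2}.\tag{5}
$$

The last sentence of Theorem 2 uses a variant of the lower bound of Foster et al. (2022), proved in Appendix A. Two states are *bisimilar* if they share a cell of a partition for which $P(r,B\mid\cdot)$ is constant on cells, for each reward $r$ and cell $B$. Such states have the same law of future rewards.

**Proposition 1.** *For every $C>1$, a representation that always gives bisimilar states the same label is insufficient on $\mathcal B_C$.*

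Theorem 2 leaves the transform $g_M$ unspecified, and no such restriction is needed. A strictly monotone transform of $Q$ is sufficient on $\mathcal U_C$ by Theorem 1. For the dual, a bounded ratio is enough, and the number $k$ of labels is irrelevant.

**Theorem 3 (A ranking suffices).** *Let $M\in\mathcal B_C$ and $\varepsilon\in(0,1)$. Let $\mathcal F$ be a class of $N$ real-valued functions, and suppose $\zeta=g\circ f$ for some $f\in\mathcal F$ and some unknown monotone $g$. Put $J=\lceil10C/((1-\gamma)\varepsilon)\rceil$. There is an estimator with error at most $\varepsilon$, with probability at least $2/3$, whenever*

$$
n\ge c\,\frac{C^2}{(1-\gamma)^2\varepsilon^2}\big(\log(2N)+J\log(3n+1)\big),
$$

*where $c$ is an absolute constant. If each member of $\mathcal F$ takes at most $k$ values, in any set, then $g$ may be arbitrary, with $k\log(J+1)$ in place of $J\log(3n+1)$.*

The estimator, described in Appendix D, is a dual estimator for (1) with nonnegative weights and $\alpha_R=\alpha_Q=\alpha_\zeta=0$.

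For continuous real-valued representations on $\mathcal B_C$, Theorems 2 and 3 differ in one respect. Theorem 2 permits additional ties on the measure-zero set of instances where $Q$ has repeated values. We do not classify which of those ties are harmless.

### 3.4 Profiling the DICE Solutions

We can now ask of each solution of (1) whether its realizability alone supports evaluation.

**Corollary 2.** *Let $f_1,f_2$ be strictly convex and continuously differentiable, with $f_1'(0)=0$. When at most one regularizer is active, the solutions of (1) have the following profile.*

| Configuration | Solution | Sufficient on $\mathcal U_C$ | Sufficient on $\mathcal B_C$ |
|---|---|:-:|:-:|
| $\alpha_Q=\alpha_\zeta=0$, $\alpha_R=1$ | $Q^*=Q$ | **Yes** | No |
| | $\zeta^*=\zeta$ | **Yes** | **Yes** |
| $\alpha_Q>0$, $\alpha_\zeta=0$, $\alpha_R=1$ | $Q^*=Q$ | **Yes** | No |
| | $\zeta^*=\zeta+\alpha_Q\big[(\nu f_1'(Q))(I-\gamma P)^{-1}\big]/\nu$ | No | No |
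| $\alpha_Q\ge0$, $\alpha_\zeta=0$, $\alpha_R=0$ | $Q^*=0$ | No | No |
| | $\zeta^*=\zeta$ | **Yes** | **Yes** |
| $\alpha_Q=0$, $\alpha_\zeta>0$, $\alpha_R\in\{0,1\}$ | $Q^*=\alpha_RQ-\alpha_\zeta(I-\gamma P)^{-1}f_2'(\zeta)$ | No | No |
| | $\zeta^*=\zeta$ | **Yes** | **Yes** |

The formulas are those of Yang et al. (2020). The last two columns are proved in Appendix E. With a bounded ratio, the sufficient entries are exactly the unbiased dual solutions.

The last configuration includes DualDICE (Nachum et al., 2019). Its primal solution determines $\zeta$ through its Bellman residual, so one might expect it to be as informative as $\zeta$. It is nevertheless insufficient, even under the coverage condition that makes the ordinary value function sufficient. In stochastic problems, therefore, no correction of the unconstrained primal form can work under realizability of that solution alone.

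## 4 Related Work

Estimating stationary ratios for OPE was developed by Liu et al. (2018), Nachum et al. (2019), and Uehara et al. (2020), and unified by Yang et al. (2020). Many guarantees assume completeness of a class (Munos and Szepesvári, 2008; Chen and Jiang, 2019), or realizability of both solutions. The product form of the Lagrangian's bias is the familiar double robustness property (Tang et al., 2020; Kallus and Uehara, 2022). Equation (4) can be read as a converse to it.

The closest positive results assume one realizable function. The estimator in Theorem 1(b) follows the tournament of Xie and Jiang (2021), which compares two candidates on their common refinement. Van der Laan and Kallus (2026) show that ratio realizability suffices, using contraction of the adjoint Bellman operator in relative entropy. Theorem 3 is an ordinal version of their conclusion. We prove it through contraction in $L^1$ and the minimum-distance method of Yatracos (1985).

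The closest negative results concern value functions. Hiding random subsets of states from the learner is the technique of Foster et al. (2022), and Jia et al. (2024) identify the aggregated process as the source of the difficulty. Appendix A builds on both. Work on state abstraction gives conditions under which a specified aggregation preserves values or ratios (Li et al., 2006; Pavse and Hanna, 2023; Hao et al., 2024). To our knowledge, necessity results over all representations, the cut characterization, and the uniqueness theorem are new.

Two steps have analogues elsewhere. The path argument in Theorem 1(c) resembles the graph criterion for a structured transfer function to vanish (Dion et al., 2003). The use of continuity and symmetry to force one of two orderings resembles topological proofs of dictatorship in social choice (Baryshnikov, 1993).

## 5 Conclusion

For discounted OPE from independent transitions under realizability alone, the primal and dual solutions are forced by the problem. Under uniform coverage, the sufficient representations are exactly those with primal–dual cuts. A continuous real-valued one must follow the order of the value function or of the ratio, and with only a bounded ratio it must follow the ratio. A full characterization of vector-valued representations under a bounded ratio remains open, as does the corresponding question for trajectory data.

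# Appendix

## A Indistinguishable Instances

**Lemma 2.** *Let $M_0,M_1\in\mathcal C$ have at most $m$ states each. For $i=0,1$, let $g_i$ map the states of $M_i$ onto a common set $Y$, with $\Phi_{M_i}$ constant on its fibers. Suppose the two laws of $(g_i(x_0),g_i(x),r,g_i(x'))$ are within total variation distance $\eta$. Let $L$ be a multiple of $m!$ such that*

$$
n\eta+9mn^2/L<1/3 .
$$

*Then there is a class of at most two functions on $Y\times[L]$, each taking at most $|Y|$ values, for which no estimator achieves accuracy less than $|\rho(M_1)-\rho(M_0)|/2$ from $n$ samples.*

*Proof.* Fix $i$. For each $y$, divide $\{y\}\times[L]$ uniformly at random into equal groups, one for each state in $g_i^{-1}(y)$. Uniform weights within groups define a random split of $M_i$. It lies in $\mathcal C$ and has value $\rho(M_i)$. Its representation $f_i$ sends $(y,j)$ to the common label of $g_i^{-1}(y)$, whatever the division. Take $\mathcal F=\{f_0,f_1\}$.

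To generate data from this split, draw $n$ samples from $M_i$. Then replace each of the $3n$ state occurrences by an independent uniform member of its group. Given the original samples, two occurrences receive the same replacement with probability at most

$$
\binom{3n}{2}\frac mL\le\frac{9mn^2}{2L}.
$$

Conditional on no such coincidence, symmetry shows that the replacements above each $y$ form a uniformly random tuple of distinct elements of $\{y\}\times[L]$. These tuples are independent across $y$. This conditional law depends on the original samples only through their images under $g_i$, in the same way for both $i$.

The two mixture laws of the data are therefore within total variation distance $n\eta+9mn^2/L<1/3$. An estimator with the stated accuracy would identify $i$ with probability at least $2/3$ under each mixture. That requires distance at least $1/3$. ∎

**Proof of Proposition 1.** Use six states $a,b,z_0,z_1,e,o$, of which the last four are absorbing. In instance $i\in\{0,1\}$, the remaining transitions are

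$$
P(a,\cdot)=\tfrac23\delta_{z_i}+\tfrac13\delta_{z_{1-i}},\qquad
P(b,\cdot)=\tfrac23\delta_{e}+\tfrac13\delta_{z_{1-i}}.
$$

Given the current state, the reward is independent of the next state. Its mean is $1/4$ at $z_0$, $3/4$ at $z_1$, and $1/2$ at $a,b,o$. State $e$ has the same mean as $z_i$. The partition with cells $\{a,b\}$, $\{z_i,e\}$ and singletons shows that $a$ and $b$ are bisimilar.

Choose $\theta\in(0,1/5)$ with $(1-\theta)/(1-5\theta)<C$, and let $0<\eta\le\theta$. Set $\mu=\theta\delta_a+(1-\theta)\delta_o$. Let $\nu$ give mass $\theta$ to each of $a,b,z_0,z_1$, mass $\eta$ to $e$, and the remainder to $o$.

The ratio is zero at $b,e$, at most one at $a,z_0,z_1$, and less than $C$ at $o$. The two values differ by $\gamma\theta/6$. The average of the rows of $a$ and $b$ is uniform on $\{z_0,z_1,e\}$ in both instances. After merging $a$ and $b$, the sample laws thus differ only in the reward at $e$, and are within distance $\eta$.

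To make all probabilities positive, mix $\mu$ and every transition row with the uniform distribution, using one small weight. This preserves the bisimilarity and the bound $\eta$. For a small enough weight, both instances lie in $\mathcal B_C$ and their values differ by more than $\gamma\theta/7$.

Given any $n$, take $\eta\le1/(10n)$ and apply Lemma 2 with $L$ large. Here $k=5$ and $N=2$ for every $n$, so the error floor is at least $\gamma\theta/14$. ∎

## B Proof of Theorem 1

**Part (a).** Let $M'=\tilde M/G\in\mathcal C$ be a $\Phi$-quotient with $|\rho(M')-\rho(M)|>2\varepsilon$. Apply Lemma 2 to $\tilde M$ with its quotient map, and to $M'$ with the identity map. Here $\eta=0$, so accuracy $\varepsilon$ requires $n\ge\sqrt{L/(27m)}$. The number of states is $|G|L$, and $L$ can be arbitrarily large.

**Part (b).** For $f,f'\in\mathcal F$, aggregate $M$ by the pair of labels $(f,f')$. The resulting instance $M'$ has at most $k^2$ states and lies in $\mathcal U_C$. Let $\hat\rho(f,f')$ be the value of its empirical model, with unvisited cells made absorbing with zero reward. This estimate is symmetric in $f,f'$.

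Use primes for the quantities of $M'$ and hats for the empirical model. The Bellman equations give

$$
\hat\rho(f,f')-\rho(M')=(1-\gamma)(\hat\mu-\mu')\hat Q+\sum_Bd'(B)\,(\hat P_B-P'_B)[r+\gamma\hat Q],
$$

where $P_B$ denotes the law of the reward and next cell from $B$. Let $D'$ be the joint law of cell, reward and next cell, and let $\hat D$ be its empirical version. The triangle inequality gives

$$
\sum_B\nu'(B)\|\hat P_B-P'_B\|_1\le2\|\hat D-D'\|_1.
$$

Since $d'\le C\nu'$ and $0\le r+\gamma\hat Q\le1/(1-\gamma)$, we obtain

$$
|\hat\rho(f,f')-\rho(M')|\le\|\hat\mu-\mu'\|_1+\frac{2C}{1-\gamma}\|\hat D-D'\|_1 .
$$

An empirical distribution on $S$ points has expected $\ell_1$ error at most $\sqrt{S/n}$, and here $S\le2k^4$. Apply McDiarmid's inequality and a union bound over the pairs. For the stated $n$, all these estimation errors are at most $\varepsilon/2$ with probability at least $2/3$.

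For each $f$, form the smallest interval containing $\{\hat\rho(f,f'):f'\in\mathcal F\}$. Choose $\hat f$ with the shortest interval and output its midpoint.

Let $f^*=\Phi_M$. Aggregation by $(f^*,f')$ is a $\Phi$-quotient, so every $\hat\rho(f^*,f')$ is within $\omega+\varepsilon/2$ of $\rho(M)$. The chosen interval therefore has length at most $2\omega+\varepsilon$. It contains $\hat\rho(\hat f,f^*)$, which is within $\omega+\varepsilon/2$ of $\rho(M)$. Its midpoint has error at most $2\omega+\varepsilon$.

**Part (c): a cut implies that quotients preserve the value.** Suppose $\Phi_M$ has a cut, and let $t$ correspond to any $\Phi$-quotient. For $s\in[0,1]$, the matrix $K_{st}=(1-s)I+sK_t$ is stochastic. Apply (3) at $st$. By conditions 1 and 3, its coordinates in $E_P$ read

$$
(I+sA_{PP}T_P)\,v_P=0.
$$

Thus $v_P=0$ for small $s$. Condition 2 then gives $\rho_{st}=\rho(M)$ for small $s$. The function $s\mapsto\rho_{st}$ is rational and has no pole on $[0,1]$, so it is constant. In particular $\rho_t=\rho(M)$.

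**Part (c): without a cut, some quotient changes the value.** Form a directed graph on $E$, with an arc $e\to e'$ when $A_{ee'}\ne0$. Call $e$ a *source* if $\Delta_e\zeta\ne0$ and a *sink* if $\Delta_eQ\ne0$. If no sink were reachable from a source, the pairs reachable from sources, including the sources, would form the set $E_P$ of a cut.

So there is a path $e_1,\dots,e_\ell$ from a source to a sink, possibly with $\ell=1$. Take a shortest one. On this path, $e_1$ is the only source, $e_\ell$ is the only sink, and $A_{e_ie_j}=0$ for $j>i+1$.

Let $\eta>0$ be small. For each $e_i=(x,y)$, split off a copy of $x$ and a copy of $y$, each of data mass $2\eta$, and merge these two copies. Call the resulting quotient $M'$. By (2), $t_e=\eta$ on the path and $t_e=0$ elsewhere. Restrict $A$, $\Delta\zeta$ and $\Delta Q$ to the path. Expanding (3) gives

$$
\rho(M')-\rho(M)=\sum_{j\ge1}(-\eta)^j(\Delta\zeta)^\top A^{j-1}\Delta Q .
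$$

The $j$th term sums over walks with $j$ vertices from $e_1$ to $e_\ell$. Each step increases the index by at most one. Hence there is no such walk for $j<\ell$, and exactly one for $j=\ell$. It follows that

$$
\rho(M')-\rho(M)=(-\eta)^\ell\,\Delta_{e_1}\zeta\,\Big(\prod_{i<\ell}A_{e_ie_{i+1}}\Big)\Delta_{e_\ell}Q+O(\eta^{\ell+1}),
$$

which is nonzero for small $\eta$.

It remains to check that $M'\in\mathcal C$. This is automatic for $\mathcal U_C$. For $\mathcal B_C$, use the matrices from the proof of Lemma 1. The visitation distribution of $M'$ is $d_tU$, where $d_t=(1-\gamma)\mu(I-\gamma K_tP)^{-1}$, and its data distribution is $\nu U$. Its ratio is therefore at most $\max_xd_t(x)/\nu(x)$. As $\eta\to0$, this tends to $\max_x\zeta(x)<C$. Thus $\omega>0$. ∎

## C Proof of Theorem 2

Call an instance *memoryless* if $\mu$ and all rows of $P$ coincide and, given the current state, the reward is independent of the next state. In such an instance $d=\mu$, and $Q-\bar r$ is constant. It is determined by $(\nu,\zeta,\bar r)$, and belongs to both coverage classes whenever $\zeta<C$.

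For $a,b\in\{\pm1\}$, let $M_{ab}$ be the memoryless instance on $\{1,2,3\}$ with

$$
\nu=(\tfrac13,\tfrac13,\tfrac13),\qquad \zeta=(1+b\kappa,\,1-b\kappa,\,1),\qquad \bar r=(\tfrac12+\tfrac a4,\,\tfrac12-\tfrac a4,\,\tfrac12).
$$

An ordered pair $(x,y)$ with positive margin has *type* $(a,b)$ if $Q(x)-Q(y)$ has sign $a$ and $\zeta(x)-\zeta(y)$ has sign $b$.

**Lemma 3.** *Let $(x,y)$ have type $(a,b)$ in $M\in\mathcal C$. There is a continuous path in $\mathcal C$ from a split of $M$ to a split of $M_{ab}$, with two distinguished states. They are copies of $x,y$ at the start and copies of $1,2$ at the end. Along the path, their margin is at least $\kappa(1-\gamma)/(6C)$ times the margin of $(x,y)$ in $M$.*

*Proof.* If $M$ has only two states, first split $y$ into halves and keep one half as $y$. This loses a factor of at most two in the margin. Now make the following changes in order.

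1. Move $\Pr(r=1\mid u,u')$ linearly to $\bar r(u)$, for all states $u,u'$. This changes neither $Q$ nor $\zeta$.

2. Let $Q^\circ=Q-1/(2(1-\gamma))$, so that $\|Q^\circ\|_\infty<1/(2(1-\gamma))$. Replace $\bar r$ by $\frac12+\lambda(\bar r-\frac12)$, and decrease $\lambda$ from $1$ to $\lambda_0=(1-\gamma)/2$. This multiplies differences of $Q$ by $\lambda$.

3. As $s$ increases from $0$ to $1$, use
$$
P_s=(1-s)P+s\mathbf 1d,\qquad \mu_s=(1-s)\mu+sd,\qquad \bar r_s=\tfrac12+\lambda_0(I-\gamma P_s)Q^\circ .
$$
The mean rewards stay in $(0,1)$ and the value function does not change. Since $(1-\gamma)\mu_s+\gamma dP_s=d$, the ratio does not change either. Since $d<C\nu$, the path stays in $\mathcal C$. It ends at a memoryless instance with $|\bar r(x)-\bar r(y)|<1/2$. The remaining steps stay among memoryless instances.

4. Move the mean rewards linearly to $\frac12+\frac a4$ at $x$, to $\frac12-\frac a4$ at $y$, and to $\frac12$ elsewhere. The margin does not decrease.

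5. With $\nu$ fixed, move $\zeta$ linearly to
$$
\zeta_\nu=1+b\kappa\min(\nu(x),\nu(y))\left(\frac{\mathbf 1_x}{\nu(x)}-\frac{\mathbf 1_y}{\nu(y)}\right).
$$
This function has $\nu$-mean one and takes values in $[1-\kappa,1+\kappa]\subset(0,C)$. It satisfies $b(\zeta_\nu(x)-\zeta_\nu(y))\ge\kappa$. The original ratio difference is less than $C$ in absolute value, so at least a fraction $\kappa/C$ of it is retained.

6. Move $\nu$ linearly to a positive distribution with $\nu(x)=\nu(y)=1/3$, keeping $\zeta=\zeta_\nu$. The ratio difference remains at least $\kappa$ in absolute value. The smaller of the two masses was at most $1/2$, so it retains at least $2/3$ of its size.

The endpoint is a split of $M_{ab}$. Throughout the path, the retained fraction of the margin is at least

$$
\frac12\cdot\frac{1-\gamma}2\cdot\frac\kappa C\cdot\frac23=\frac{\kappa(1-\gamma)}{6C}.\qquad∎
$$

**Proof of Theorem 2.** Put

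$$
\sigma(a,b)=\operatorname{sign}\big(\Phi_{M_{ab}}(1)-\Phi_{M_{ab}}(2)\big).
$$

By (4), a pair with positive margin is never tied. Hence $\sigma(a,b)\ne0$, and the labels of the distinguished states never meet along the path of Lemma 3. Continuity and invariance under splitting give

$$
\operatorname{sign}\big(\Phi_M(x)-\Phi_M(y)\big)=\sigma(a,b)\tag{6}
$$

for every pair of type $(a,b)$ in every $M\in\mathcal C$.

Exchanging states $1$ and $2$ turns $M_{ab}$ into $M_{-a,-b}$, so $\sigma(-a,-b)=-\sigma(a,b)$. Let $s=\sigma(1,1)$. There are two cases.

- If $\sigma(1,-1)=s$, then $\sigma(a,b)=sa$. Take $\Psi=Q$.
- If $\sigma(1,-1)=-s$, then $\sigma(a,b)=sb$. Take $\Psi=\zeta$.

Suppose now that $\Psi(x)\ge\Psi(y)$ for distinct states of some instance. Perturbing the rewards changes $Q(x)-Q(y)$ in either direction without changing $\zeta$. Perturbing $\nu$ does the same for $\zeta(x)-\zeta(y)$ without changing $Q$. Since $\mathcal C$ is open, the instance is a limit of instances in which the pair has positive margin and $\Psi(x)>\Psi(y)$. By (6) and continuity, $s\Phi_M(x)\ge s\Phi_M(y)$.

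Thus $s\Phi_M$ is a nondecreasing function of $\Psi$. If the other function has no repeated values, every pair with unequal $\Psi$ has positive margin, and (6) gives strictness.

If $\Psi=Q$, bisimilar states always receive the same label. Proposition 1 excludes this when $\mathcal C=\mathcal B_C$. ∎

**Proof of (5).** Let $e=(x,y)$ be tied in $M\in\mathcal U_C$, and put $p=\min(\nu(x),\nu(y))$. Merge a copy of $x$ and a copy of $y$, each of data mass $p$. The quotient lies in $\mathcal U_C$ and has $t_e=p/2$.

For $u\in\{x,y\}$ we have $0\le Z(\cdot,u)\le\gamma/((1-\gamma)p)$. Hence $|A_{ee}|\le2\gamma/((1-\gamma)p)$ and $|1+t_eA_{ee}|\le1/(1-\gamma)$. Equation (3) now gives

$$
\omega\ge t_e\,|\Delta_e\zeta|\,|v_e|\ge\tfrac12(1-\gamma)\operatorname{mar}(x,y).
$$

By Theorem 1(a), no pair with margin above $4\varepsilon^*/(1-\gamma)$ is tied.

If no pair satisfies (5), there is nothing to prove. For a pair that does, the margin stays above $4\varepsilon^*/(1-\gamma)$ along the path of Lemma 3, so (6) holds for it. The pair $(1,2)$ has the same margin in all four instances $M_{ab}$, so all four signs $\sigma(a,b)$ are then nonzero. The symmetry argument above gives $\sigma(a,b)=sa$ or $\sigma(a,b)=sb$. ∎

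## D Proof of Theorem 3

Add the negatives of the members of $\mathcal F$ to the class, so that $g$ may be taken nondecreasing. Define

$$
\mathcal W=\Big\{\frac CJ\sum_{j=1}^J\mathbf 1\{f\ge t_j\}:\ f\in\mathcal F,\ t_1,\dots,t_J\in\mathbb R\Big\},
$$

$$
\mathcal Q=\{\operatorname{sign}(w-w'):w,w'\in\mathcal W\}.
$$

Every upper level set of $\zeta$ is an upper level set of the realizing function. Hence $w^\circ=(C/J)\lfloor J\zeta/C\rfloor$ belongs to $\mathcal W$, and $\|w^\circ-\zeta\|_\infty\le C/J$.

Let $\mathcal L$ be (1) with $\alpha_R=\alpha_Q=\alpha_\zeta=0$, and let $\mathcal L_n$ be its empirical version. The estimator is

$$
\hat w\in\arg\max_{w\in\mathcal W}\min_{q\in\mathcal Q}\mathcal L_n(w,q),\qquad \hat\rho=\frac1n\sum_{i=1}^n\hat w(x_i)\,r_i .
$$

Since $\mathcal Q=-\mathcal Q$, the function $\hat w$ minimizes $\max_q|\mathcal L_n(w,q)|$.

Let $u$ be the largest deviation from its mean among all the averages $\mathcal L_n(w,q)$ and $n^{-1}\sum_iw(x_i)r_i$. On the $3n$ sampled states, $\mathcal W$ has at most $2N(3n+1)^J$ distinct restrictions. Each average involves at most three members of $\mathcal W$, and its summands are bounded by $3C$. Symmetrization, the finite-class Rademacher bound, and Markov's inequality give, with probability at least $2/3$,

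$$
u\le c'C\sqrt{\frac{\log(2N)+J\log(3n+1)}n}.
$$

For a large enough $c$, this is at most $(1-\gamma)\varepsilon/6$.

The equation $d=(1-\gamma)\mu+\gamma dP$ implies

$$
\mathcal L(w,q)=\mathbb E\big[(w-\zeta)(x)\,(\gamma q(x')-q(x))\big].
$$

Thus $|\mathcal L(w^\circ,q)|\le2C/J$ for every $q\in\mathcal Q$. The choice of $\hat w$ then gives $|\mathcal L(\hat w,q)|\le2C/J+2u$. For $q=\operatorname{sign}(\hat w-w^\circ)$,

$$
\mathcal L(w^\circ,q)-\mathcal L(\hat w,q)=\mathbb E\big[(\hat w-w^\circ)(x)\,(q(x)-\gamma q(x'))\big]\ge(1-\gamma)\,\mathbb E_\nu|\hat w-w^\circ|.
$$

Consequently,

$$
|\hat\rho-\rho(M)|\le u+\frac CJ+\frac{4C/J+2u}{1-\gamma}\le\frac{5C/J+3u}{1-\gamma}\le\varepsilon .
$$

For the last statement of the theorem, let $\mathcal W$ consist of all functions of a single $f\in\mathcal F$ with values in $\{0,C/J,\dots,C\}$. This class contains $w^\circ$ and has at most $N(J+1)^k$ members. The rest of the proof is unchanged. ∎

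## E Proof of Corollary 2

The formulas solve the stationarity conditions of (1):

$$
\alpha_R\bar r-(I-\gamma P)q=\alpha_\zeta f_2'(w),\qquad (\nu w)(I-\gamma P)=(1-\gamma)\mu+\alpha_Q\,\nu f_1'(q).
$$

Each formula is continuous and invariant under splitting.

The entries for $\zeta$ follow from Theorem 3. Those for $Q$ follow from Theorem 1 and Proposition 1. The zero function violates (4).

For each remaining solution, we give one instance in $\mathcal U_C$ on which it is not a function of $Q$, and one on which it is not a function of $\zeta$. Theorem 2 then shows that it is insufficient on $\mathcal U_C$, and hence on $\mathcal B_C$.

- **The biased dual solution.** On a memoryless instance,
$$
\zeta^*=\Big(1+\frac{\alpha_Q\gamma}{1-\gamma}\mathbb E_\nu[f_1'(Q)]\Big)\zeta+\alpha_Qf_1'(Q).
$$
With $\zeta\equiv1$ and nonconstant mean rewards, this is not a function of $\zeta$. With a constant mean reward, the coefficient of $\zeta$ vanishes for at most one reward level, because $f_1'$ is strictly increasing. At any other level, a nonconstant $\zeta$ makes $\zeta^*$ nonconstant while $Q$ is constant.

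- **The biased primal solution.** Use a constant mean reward. It then suffices to study $V=(I-\gamma P)^{-1}f_2'(\zeta)$. On a memoryless instance, $V-f_2'(\zeta)$ is constant. So $V$ is not a function of $Q$ when $\zeta$ is nonconstant.

  Next take three states and positive distributions $d<C\nu$ with $\zeta(1)=\zeta(2)\ne\zeta(3)$. Set
$$
\mu=d,\qquad P=\mathbf 1d+\eta\,uv^\top,\qquad u=(1/d_1,-1/d_2,0)^\top,\qquad v=(\tfrac12,\tfrac12,-1)^\top .
$$
For small $\eta>0$, this instance lies in $\mathcal U_C$ and has visitation distribution $d$. Its Bellman equation gives
$$
V(1)-V(2)=\gamma\eta\,(u_1-u_2)\,v^\top V .
$$
As $\eta\to0$, the factor $v^\top V$ tends to $f_2'(\zeta(1))-f_2'(\zeta(3))\ne0$. Thus $V(1)\ne V(2)$ for small $\eta>0$, and $V$ is not a function of $\zeta$. ∎
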